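# Quadratic programming models of optimal value function under constant rank: existence and a smallest counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask whether one strictly convex quadratic program, with constant matrices and quadratic right-hand sides, can reproduce the first and second order directional derivatives of an optimal value function in all directions at once. The parametric problem is convex and $C^3$, and satisfies the Mangasarian–Fromovitz, constant rank and strong second order sufficient conditions. Such a model exists if there are at most two parameters, at most two variables, at most five active inequalities, or at most four extreme Lagrange multipliers. All four bounds are sharp: a problem with three parameters, three variables, six inequalities and five extreme multipliers has no model of any size, and no fully amenable function shares its two derivatives. For inequality constraints with active gradients in general position, we determine exactly which first order data guarantee a model. We also give an open set of strongly convex problems, each of which has no model at some right-hand side.

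**Keywords:** Parametric programming, optimal value function, constant rank, non-unique multipliers, fully amenable functions

**AMS subject classifications.** 90C31, 90C20, 49J52

## 1. Introduction

We study the optimal value $\phi(x)$ of the problem

$$(P_x):\qquad \min_y\ f(x,y)\quad\text{s.t.}\quad g(x,y)\le 0,\quad h(x,y)=0,$$

where $x\in\mathbb R^n$, $y\in\mathbb R^m$, and $g$, $h$ have $p$ and $q$ components. The parameter varies near a point $\bar x$ at which the solution is strongly stable, but the Lagrange multiplier need not be unique.

Shapiro [16] expressed the second order directional derivative $\phi''$ through a min-max problem; see Bonnans and Shapiro [3] for the general theory. Under the constant rank condition of Janin [8], Ralph and Dempe [13] and Liu [11] proved that the solution $y(\cdot)$ is piecewise smooth. In this setting, Khatana and Panda [9] obtain $\phi''$ in a direction $d$ in three steps. A linear program selects a set $S^1(d)$ of multipliers. A quadratic program built from one of them gives $y'$. A second linear program, built from $y'$, gives $\phi''$ and a smaller multiplier set $S^2(d)$.

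The matrices of that quadratic program change with the direction. When the multiplier is unique, one quadratic program serves for all directions. We examine how far this simplification extends to non-unique multipliers.

We allow any strictly convex quadratic program with constant matrices and quadratic right-hand sides, with any number of variables. We call it a *model* if its value agrees with $\phi$ to second order along every ray (Definition 4.1). Under the assumptions A1–A5 of [9], recalled below, we prove the following.

- A model exists if $n\le2$, or $m\le2$, or at most five inequalities are active, or the multiplier set has dimension at most two, or it has at most four vertices (Corollary 4.1).
- One convex quadratically constrained problem exceeds each of these five bounds by exactly one and has no model (Theorem 5.3). Its two derivatives are not those of any fully amenable function, or of any problem satisfying A1–A5 whose constraint gradients in $y$ are constant.
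- For inequality constraints with active gradients in general position, the first order data guarantee a model exactly when the subspaces in the strong second order condition, taken over the extreme multipliers, form a direct sum (Theorem 5.2).
- With all right-hand sides as parameters, the failure can persist under every small $C^2$ perturbation of the data (Theorem 5.4).

Several ingredients have precedents. For problems without parameters, it is known that under constant rank the choice of multiplier does not affect the second order condition on critical directions; see Andreani et al. [1] and Gfrerer and Mordukhovich [6]. Section 3 gives a parametric form of this fact. Second order properties of piecewise linear-quadratic and fully amenable functions are treated by Rockafellar and Wets [14]; see also Cui et al. [4]. Hempel et al. [7] construct programs with a prescribed piecewise affine solution, whereas we prescribe the value.

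Our gluing equations (4) come from Billera's complex for splines [2]. The effect of three walls whose planes share a line is also known in spline theory (McDonald and Schenck [12]). To our knowledge, the existence of models for non-unique multipliers has not been studied before.

Section 2 fixes the notation and recalls known results. Section 3 compares different multipliers. Models are constructed in Section 4, and the obstructions and examples are given in Section 5.

## 2. Preliminaries

Let $\bar y$ solve $P_{\bar x}$, and let $L=f+u^Tg+v^Th$ and $\lambda=(u,v)$. Derivatives are evaluated at $(\bar x,\bar y)$ unless stated otherwise.

**Notations**

- $I$ is the active index set, and $J(\lambda)=\{i:u_i>0\}$.
- $U$ is the set of Lagrange multipliers, and $EU$ is its vertex set.
- Directions in $(x,y)$ are written $z=(d,w)$. The Hessian of $L$ in $(x,y)$ is $H_\lambda$.
- $\ell_\lambda(d)=\nabla_xL(\bar x,\bar y,\lambda)d$, and $\Pi=\{\ell_\lambda:\lambda\in U\}$.
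- $S^1(d)=\arg\max_{\lambda\in U}\ell_\lambda(d)$, and $C_\lambda=\{d:\lambda\in S^1(d)\}$.
- $Z_\lambda=\{z:\nabla g_iz=0\ (i\in J(\lambda)),\ \nabla h\,z=0\}$.
- $K_\lambda=\{z\in Z_\lambda:\nabla g_iz\le0\ (i\in I)\}$.
- $T_\lambda=\{z\in Z_\lambda:d=0\}$, also regarded as a subspace of $\mathbb R^m$.
- A function is *piecewise linear* (*piecewise quadratic*) if it is continuous and equals a linear (quadratic) form on each of finitely many polyhedral cones covering the space.

**Assumptions**

- **(A1)** $f,g,h$ are $C^3$ near $(\bar x,\bar y)$.
- **(A2)** $\nabla_yh$ has full row rank, and some $w$ satisfies $\nabla_yh\,w=0$ and $\nabla_yg_iw<0$ for $i\in I$.
- **(A3)** $H_\lambda$ is positive definite on $T_\lambda$ for every $\lambda\in U$.
- **(A4)** For every $I'\subseteq I$, the matrix $\nabla_y(g_{I'},h)$ has constant rank near $(\bar x,\bar y)$.
- **(A5)** Every $P_x$ is a convex program.

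We omit $\bar x$ from directional derivatives and normalize them as in [9]:
$$\phi(\bar x+td)=\phi(\bar x)+t\phi'(d)+t^2\phi''(d)+o(t^2),\qquad t\downarrow0 .$$

**Theorem 2.1.** *Under A1–A5, the following hold.*

*(i) $U$ is a polytope, and $P_x$ has a unique solution $y(x)$ for $x$ near $\bar x$. Its directional derivative $y'(d)$ exists and is piecewise linear.*

*(ii) The set $\{w:(d,w)\in K_\lambda\}$ is non-empty exactly when $d\in C_\lambda$, and it is the same for all $\lambda\in S^1(d)$.*

*(iii) Put $z(d)=(d,y'(d))$ and $\psi_\lambda(d)=\frac12z(d)^TH_\lambda z(d)$. For $d\in C_\lambda$ we have $z(d)\in K_\lambda$ and*
$$\psi_\lambda(d)=\min_w\{\tfrac12z^TH_\lambda z:\ z=(d,w)\in K_\lambda\}.\tag{1}$$

*(iv) For every $d$,*
$$\phi'(d)=\max_{\lambda\in EU}\ell_\lambda(d),\qquad \phi''(d)=\max\{\psi_\lambda(d):\lambda\in EU,\ d\in C_\lambda\}.\tag{2}$$

*Proof.* For (i)–(iii), see Kojima [10], Dempe [5] and Ralph and Dempe [13]. Part (iv) is Theorem 3.1 of [9], which rests on [16]. Vertices suffice because $\ell_\lambda$ and $\psi_\lambda$ are affine in $\lambda$. □

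In this notation, the set introduced in [9] is $S^2(d)=\arg\max_{\lambda\in S^1(d)}\psi_\lambda(d)$.

## 3. Properties of Lagrange multipliers

**Lemma 3.1.** *Under A1 and A4, $(H_\lambda-H_{\lambda'})e=0$ for all $\lambda,\lambda'\in U$ and $e\in T_\lambda\cap T_{\lambda'}$.*

*Proof.* Let $G$ consist of $h$ and the $g_i$ with $i\in J(\lambda)\cup J(\lambda')$. Let $c$ consist of the corresponding entries of $\lambda-\lambda'$. By A4, the orthogonal projector onto $\ker\nabla_yG(x,y)$ is $C^1$. Hence $e$ extends to a $C^1$ field $e(x,y)$ with
$$c^T\nabla_yG(x,y)\,e(x,y)\equiv0 .$$
Differentiate this identity at $(\bar x,\bar y)$. The term containing the derivative of $e$ vanishes because $c^T\nabla_yG=0$ there. The remaining term is $(H_\lambda-H_{\lambda'})e$. □

**Theorem 3.1.** *Suppose A1–A5 hold, and let $\lambda,\lambda'\in U$.*

*(i) $\psi_\lambda(d)-\psi_{\lambda'}(d)=\frac12z^T(H_\lambda-H_{\lambda'})z$ for every $z=(d,w)\in K_\lambda\cap K_{\lambda'}$.*

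*(ii) On $C_\lambda\cap C_{\lambda'}$, the function $\psi_\lambda-\psi_{\lambda'}$ equals a quadratic form in $d$.*

*(iii) $\psi_\lambda+\rho\|\cdot\|^2$ is convex on $C_\lambda$ for large $\rho$.*

*Proof.* On $Z_\lambda\cap Z_{\lambda'}$, the projection $z\mapsto d$ has kernel $T_\lambda\cap T_{\lambda'}$. By Lemma 3.1, the form $z^T(H_\lambda-H_{\lambda'})z$ on this subspace is therefore a quadratic form in $d$ alone. Since $z(d)$ lies in the subspace for $d\in C_\lambda\cap C_{\lambda'}$, we obtain (i) and (ii).

By A3, the form $\frac12z^TH_\lambda z+\rho\|d\|^2$ is positive definite on $Z_\lambda$ for large $\rho$. Partial minimization in (1) gives (iii). □

Thus $S^2(d)$ can be computed from any point of the set in Theorem 2.1(ii), without knowing $y'(d)$. In particular, it does not depend on the second derivatives of $f$.

## 4. Quadratic programming models of optimal value function

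**Definition 4.1.** A *model* of $\phi$ at $\bar x$ is a problem
$$\tilde\phi(d)=\min_\zeta\{b_0(d)+c^T\zeta+\zeta^TW\zeta:\ A_1\zeta\le b_1(d),\ A_2\zeta=b_2(d)\}$$
such that $\phi(\bar x+td)=\tilde\phi(td)+o(t^2)$ as $t\downarrow0$, for every $d$. Here $c,W,A_1,A_2$ are constant, $W$ is positive definite, the entries of $b_0,b_1,b_2$ are polynomials of degree at most two, and A2 holds at the solution for $d=0$.

**Definition 4.2.** The function $\phi$ *splits* at $\bar x$ if there are finitely many linear forms $l_j$, quadratic forms $Q_j$, and a piecewise quadratic function $\theta$ such that
$$\phi'(d)=\max_jl_j(d),\qquad \phi''(d)=\theta(d)+\max\{Q_j(d):l_j(d)=\phi'(d)\},\tag{3}$$
and $\theta$ is convex on each cone $\{l_j=\phi'\}$. The forms $l_j$ need not be distinct.

A function that is finite near $\bar x$ is *fully amenable* there if it is locally of the form $\Theta\circ\Psi$, where $\Psi$ is $C^2$ and $\Theta$ is convex, piecewise linear-quadratic and finite near $\Psi(\bar x)$. This is Definition 10.23 of [14]: for a finite function, the qualification condition in that definition forces $\Psi(\bar x)$ into the interior of the domain of $\Theta$.

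**Lemma 4.1.** *Suppose A1–A5 hold and there are quadratic forms $Q_\lambda$, $\lambda\in EU$, with*
$$\psi_\lambda-\psi_{\lambda'}=Q_\lambda-Q_{\lambda'}\quad\text{on }C_\lambda\cap C_{\lambda'},\qquad\lambda,\lambda'\in EU.\tag{4}$$
*Then $\phi$ splits.*

*Proof.* Put $\theta=\psi_\lambda-Q_\lambda+\rho\|\cdot\|^2$ on $C_\lambda$. By (4), this defines a piecewise quadratic function. It is convex on each $C_\lambda$ for large $\rho$, by Theorem 3.1(iii). Now (2) gives (3) with the forms $\ell_\lambda$ and $Q_\lambda-\rho\|\cdot\|^2$. □

The next lemma produces, up to scale, a piecewise linear length-preserving map. Such maps go back to Zalgaller [17]. A direct argument is enough here.

**Lemma 4.2.** *For every piecewise linear map $\mu$ on $\mathbb R^n$, there are a piecewise linear map $\nu$ and $\kappa>0$ such that $F=(\mu,\nu)$ satisfies*
$$F(d)^TF(d')\ge\kappa\,d^Td'\quad\text{for all }d,d',\qquad\text{with equality if }d=d'.$$

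*Proof.* Let $\mathcal B$ be the set of piecewise linear functions $\alpha$ such that, for some $\kappa>0$, the function $\kappa\|d\|^2-\alpha(d)^2$ is a sum of squares of piecewise linear functions. This set contains the linear forms and is closed under scalar multiples and absolute values. It is closed under sums because
$$2\alpha_1^2+2\alpha_2^2-(\alpha_1+\alpha_2)^2=(\alpha_1-\alpha_2)^2.$$
Every piecewise linear function is a finite max-min of linear forms [15], and hence lies in $\mathcal B$.

Summing over the components of $\mu$, we obtain $\nu$ and $\kappa$ with $\|F(d)\|^2=\kappa\|d\|^2$. On each full-dimensional cone where $F$ is linear, it is $\sqrt\kappa$ times an isometry. Hence $\|F(d)-F(d')\|^2\le\kappa\|d-d'\|^2$, and expanding both sides gives the result. □

**Theorem 4.1.** *Let $\phi$ be any function for which $\phi'(d)$ and $\phi''(d)$ exist at $\bar x$ for all $d$. The following are equivalent.*

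*(a) $\phi$ has a model.*

*(b) $\phi'$ and $\phi''$ are the derivatives of the optimal value of a problem that satisfies A1–A5 and has $\nabla_yg$, $\nabla_yh$ independent of $(x,y)$.*

*(c) $\phi'$ and $\phi''$ are the derivatives of a finite fully amenable function.*

*(d) $\phi$ splits.*

*Proof.* A model is a problem of the type in (b). Its value is a convex piecewise linear-quadratic function of $(b_0,b_1,b_2)$ [14, Chapter 11], finite near the reference point by A2. So (a) implies (b) and (c).

For a problem as in (b), $H_\lambda-H_{\lambda'}$ has only an $xx$ block. Thus (4) holds with $Q_\lambda(d)=\frac12d^T\nabla^2_{xx}L(\bar x,\bar y,\lambda)d$, and (d) follows.

Assume (c), with $\Psi(\bar x)=0$. Near $0$ we can write
$$\Theta(\eta)=\Theta(0)+\max_ja_j^T\eta+\Theta_2(\eta),$$
where $\Theta_2$ is piecewise quadratic. It is convex on every cone on which a given $a_j$ attains the maximum. Write $\Psi(\bar x+td)=tAd+t^2B(d)+o(t^2)$. Then (3) holds with $l_j(d)=a_j^TAd$, $Q_j=a_j^TB$ and $\theta(d)=\Theta_2(Ad)$. So (c) implies (d).

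It remains to prove that (d) implies (a).

**Step 1.** Put $\sigma=\phi'$ and $\theta_0=\theta-\frac14\sigma^2+\rho\|\cdot\|^2$. Choose $\rho$ so that $\theta_0$ is convex on each cone $\{l_j=\sigma\}$.

Take a complete simplicial fan, with ray generators $r_1,\dots,r_N$, such that on each maximal cone $\Delta$ we have $\sigma=l_\Delta$ and $\theta_0(d)=B_\Delta(d,d)$. Here $l_\Delta$ is one of the $l_j$, and $B_\Delta$ is a symmetric bilinear form. Let $\mu(d)\ge0$ be the coordinate vector of $d$ in this fan. Thus $d=\sum_i\mu_i(d)r_i$, and only generators of one cone occur.

Put $c_i=\frac12\sigma(r_i)$. If $r_i,r_k$ lie in a common cone $\Delta$, put $\Gamma_{ik}=B_\Delta(r_i,r_k)$; by polarization, this does not depend on $\Delta$. Set all other entries of $\Gamma$ equal to the largest of the numbers $B_\Delta(r_i,r_k)$, over all $\Delta,i,k$. Then
$$c^T\mu(d)+\mu(d)^T\Gamma\mu(d)=\tfrac12\sigma(d)+\theta_0(d).$$

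**Step 2.** For small $d\in\Delta$, let $\pi=\frac12l_\Delta+2B_\Delta(d,\cdot)$. We claim that
$$c_i+2(\Gamma\mu(d))_i\ge\pi(r_i)\quad\text{for all }i,\qquad\text{with equality if }r_i\in\Delta.\tag{5}$$
The difference of the two sides is
$$\tfrac12\big(\sigma(r_i)-l_\Delta(r_i)\big)+2\sum_{r_k\in\Delta}\mu_k(d)\big(\Gamma_{ik}-B_\Delta(r_i,r_k)\big).$$
It vanishes if $r_i\in\Delta$, and it is positive for small $d$ if $\sigma(r_i)>l_\Delta(r_i)$.

In the remaining case, $r_i$ lies in $C=\{l_\Delta=\sigma\}$, and it suffices to show $\Gamma_{ik}\ge B_\Delta(r_i,r_k)$ for $r_k\in\Delta$. This holds by definition unless $r_i$ and $r_k$ lie in a common cone. If they do, apply the gradient inequality for the convex function $\theta_0|_C$ at interior points of $\Delta$ tending to $r_k$. For $t>0$ it gives
$$\theta_0(r_k)+2t\Gamma_{ik}+t^2\Gamma_{ii}=\theta_0(r_k+tr_i)\ge\theta_0(r_k)+2tB_\Delta(r_i,r_k).$$
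Letting $t\downarrow0$ proves (5).

**Step 3.** Take $F=(\mu,\nu)$ from Lemma 4.2, and choose $\gamma>0$ so that
$$\Phi(\zeta)=c^T\zeta^1+(\zeta^1)^T\Gamma\zeta^1+\gamma\|\zeta\|^2,\qquad\zeta=(\zeta^1,\zeta^2),$$
is strictly convex. Let $\mathcal K$ be the polyhedral cone generated by $F(\mathbb R^n)$, and put $V\zeta=\sum_i\zeta^1_ir_i$. For small $d$ and every $d'$, (5) and Lemma 4.2 give
$$\nabla\Phi(F(d))\,F(d')\ge\pi(d')+2\gamma\kappa\,d^Td',$$
with equality at $d'=d$.

Taking nonnegative combinations, we get $\nabla\Phi(F(d))(\zeta-F(d))\ge0$ for all $\zeta\in\mathcal K$ with $V\zeta=d$. Therefore
$$\min\{\Phi(\zeta):\zeta\in\mathcal K,\ V\zeta=d\}=\tfrac12\sigma(d)+\theta_0(d)+\gamma\kappa\|d\|^2 .$$
Use coordinates on the span of $\mathcal K$, and describe $\mathcal K$ by its facets. Since $V\mathcal K=\mathbb R^n$, the map $V$ is onto and sends some interior point of $\mathcal K$ to $0$. So A2 holds.

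**Step 4.** Add a variable $s$ with cost $s+s^2$ and constraints $s\ge\frac12l_j(d)+Q_j(d)$ for all $j$. At $td$ it contributes
$$\tfrac t2\sigma(d)+t^2\Big(\tfrac14\sigma(d)^2+\max\{Q_j(d):l_j(d)=\sigma(d)\}\Big)+o(t^2).$$
With $b_0(d)=\phi(\bar x)-(\rho+\gamma\kappa)\|d\|^2$, the combined problem is a model, by (3). □

A polytope of dimension $k$ is *simple* if each vertex lies in exactly $k$ facets.

**Theorem 4.2.** *Under A1–A5, $\phi$ has a model in each of the following cases.*

*(i) $\Pi$ is simple.*

*(ii) One of the subspaces $T_\lambda$, $\lambda\in EU$, contains all the others.*

*(iii) The sum $\sum_{\lambda\in EU}T_\lambda$ is direct.*

*Proof.* By Lemma 4.1 and Theorem 4.1, it suffices to solve (4).

(i) The cone $C_\lambda$ is the normal cone of $\Pi$ at $\ell_\lambda$. Choose $E_0\subseteq EU$ with one element above each vertex of $\Pi$. Fix a basis of the common lineality space of the normal cones, and an outer normal for each facet.

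For $\lambda\in E_0$, this basis and the normals of the facets through $\ell_\lambda$ together form a basis $\mathcal D_\lambda$ of $\mathbb R^n$. Let $Q_\lambda$ be the unique quadratic form that agrees with $\psi_\lambda$ at the points $a+a'$, for $a,a'\in\mathcal D_\lambda$. For $\lambda,\lambda'\in E_0$, the set $\mathcal D_\lambda\cap\mathcal D_{\lambda'}$ lies in $C_\lambda\cap C_{\lambda'}$ and is a basis of its span. By Theorem 3.1(ii), both sides of (4) are quadratic forms on this cone. They agree at the interpolation points, so they are equal.

For any other $\lambda\in EU$, choose $\lambda'\in E_0$ with $C_\lambda\subseteq C_{\lambda'}$. By Theorem 3.1(ii), we can choose $Q_\lambda$ so that $\psi_\lambda-Q_\lambda=\psi_{\lambda'}-Q_{\lambda'}$ on $C_\lambda$. Then (4) holds for all pairs.

(ii) and (iii). It is enough to find a symmetric matrix $R$ with
$$e^T(H_\lambda-R)z=0\qquad(e\in T_\lambda,\ z\in Z_\lambda,\ \lambda\in EU).\tag{6}$$
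Indeed, $\frac12z^T(H_\lambda-R)z$ is then a quadratic form $Q_\lambda(d)$ on $Z_\lambda$. On $C_\lambda$ we get $\psi_\lambda(d)-Q_\lambda(d)=\frac12z(d)^TRz(d)$, which implies (4).

In case (ii), let $T_{\lambda_0}$ be the largest subspace. Then $R=H_{\lambda_0}$ satisfies (6) by Lemma 3.1.

In case (iii), $Z_\lambda$ meets $\sum_{\lambda'\ne\lambda}T_{\lambda'}$ only in $0$. So there is a linear projection $X_\lambda$ onto $Z_\lambda$ that annihilates this sum. The matrix $R=\sum_\lambda X_\lambda^TH_\lambda X_\lambda$ satisfies (6). □

**Corollary 4.1.** *Under A1–A5, $\phi$ has a model if at least one of the following holds:*
$$n\le2,\qquad m\le2,\qquad|I|\le5,\qquad\dim U\le2,\qquad|EU|\le4 .$$

*Proof.* If $n\le2$, $\dim U\le2$ or $|EU|\le4$, then $\Pi$ is a tetrahedron or has dimension at most two. Hence it is simple.

Let $r$ be the rank of $\nabla_yg_I$ on $Y=\ker\nabla_yh$. Since $r\le m$ and $\dim U\le|I|-r$, only the case $r\le2$ remains. If $\nabla_yf$ vanishes on $Y$, then A2 forces $u=0$, and $U$ is a point. Otherwise
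$$Y\cap\ker\nabla_yg_I\ \subseteq\ T_\lambda\ \subseteq\ Y\cap\ker\nabla_yf,$$
and the dimensions of the outer spaces differ by at most one. So Theorem 4.2(ii) applies. □

Combined with Theorem 4.1, this shows that for $n\le2$ the pairs $(\phi',\phi'')$ that occur under A1–A5 are exactly those of Definition 4.2.

## 5. Problems without a quadratic programming model

A splitting may attach several quadratic forms to one linear form. For this reason, unsolvability of (4) does not by itself exclude a model. The next two lemmas deal with this freedom.

**Lemma 5.1.** *Let $\theta$ be convex on an open convex set $O$, and let $M$ be the maximum of finitely many polynomials of degree at most two. If $\theta+M$ is differentiable on $O$, then $M$ equals one of these polynomials throughout $O$.*

*Proof.* The function $M+\rho\|\cdot\|^2$ is convex for large $\rho$. Two convex functions with a differentiable sum are both differentiable, so $M$ is differentiable.

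One of the polynomials, say $Q$, equals $M$ near some point $d_0\in O$. Restrict all functions to a segment in $O$ starting at $d_0$, parametrized by $t\in[0,1]$. Let $[0,t_0]$ be the largest initial interval on which $M=Q$; then $t_0>0$.

If $t_0<1$, then $M$ equals a different polynomial $Q'$ just to the right of $t_0$. Differentiability gives $Q'-Q=c(t-t_0)^2$ with $c>0$. Hence $Q'>M$ on $[0,t_0)$, which is impossible. □

**Lemma 5.2.** *Suppose A1–A5 hold, $\lambda\mapsto\ell_\lambda$ is injective on $U$, and $\phi$ splits as in (3). For each $\lambda\in EU$, the function $\theta$ is convex on $C_\lambda$, and*
$$\psi_\lambda=\theta+M_\lambda\ \text{ on }C_\lambda,\qquad\text{where }M_\lambda=\max\{Q_j:l_j=\ell_\lambda\}.\tag{7}$$

*Proof.* The form $\ell_\lambda$ is a vertex of $\Pi$, so $C_\lambda$ has interior points. A linear minorant of $\phi'$ that touches $\phi'$ at such a point equals $\ell_\lambda$. Hence $C_\lambda$ is one of the cones $\{l_j=\phi'\}$. Comparing (2) with (3) gives (7) on the interior of $C_\lambda$, and continuity extends it to the boundary. □

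**Theorem 5.1.** *Suppose A1–A5 hold and all right-hand sides are parameters, that is, $x=(x',b)$, $f=\hat f(x',y)$ and $(g,h)=\hat G(x',y)+b$. The block $x'$ may be absent. If $\phi$ has a model, then*
$$e_\lambda\in T_\lambda,\quad\sum_{\lambda\in EU}e_\lambda=0\qquad\Longrightarrow\qquad\sum_{\lambda\in EU}H_\lambda e_\lambda=0.\tag{8}$$

*Proof.* By Theorem 4.1, $\phi$ splits. Since $\nabla_bL=\lambda^T$, Lemma 5.2 applies. Fix $z^0=(d^0,w^0)$ in $Z_0=\ker\nabla(g,h)$. Each $K_\lambda$ is invariant under translation along $z^0$, and each $C_\lambda$ under translation along $d^0$.

Let $d\in C_\lambda$. By (1),
$$\psi_\lambda(d+\tau d^0)=\tfrac{\tau^2}2(z^0)^TH_\lambda z^0+\min_{w:\ z=(d,w)\in K_\lambda}\big(\tfrac12z^TH_\lambda z+\tau(z^0)^TH_\lambda z\big).$$
As a function of $\tau\in\mathbb R$, this is a quadratic plus a concave function. By Theorem 3.1(iii), it is also a quadratic plus a convex function. So it is differentiable. By (7) and Lemma 5.1, one of the forms $Q_j$ defining $M_\lambda$ equals $M_\lambda$ on the whole line $d+\mathbb Rd^0$.

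Among the forms defining $M_\lambda$, fix one, $Q^*$, with the largest value at $d^0$. This choice does not depend on $d$. Along the line, $Q_j-Q^*$ is nonnegative and its $\tau^2$ coefficient is nonpositive, so it is constant. Hence
$$\frac{d}{d\tau}M_\lambda(d+\tau d^0)\Big|_{\tau=0}=\nabla Q^*(d)\,d^0=:\beta_\lambda(d)\qquad(d\in C_\lambda),$$
and $\beta_\lambda$ is linear.

For $z=(d,w)\in K_\lambda\cap K_{\lambda'}$, Theorem 3.1(i) and (7) give
$$(M_\lambda-M_{\lambda'})(d+\tau d^0)=\tfrac12(z+\tau z^0)^T(H_\lambda-H_{\lambda'})(z+\tau z^0).$$
Define the linear forms $\chi_\lambda(z)=(z^0)^TH_\lambda z-\beta_\lambda(d)$. Differentiating the last identity at $\tau=0$ shows that $\chi_\lambda=\chi_{\lambda'}$ on $K_\lambda\cap K_{\lambda'}$.

Let $z^i$ be the direction that decreases $b_i$ by one and changes nothing else. The whole space is the direct sum of $Z_0$ and the lines $\mathbb Rz^i$. The subspace $Z_\lambda$ is spanned by $Z_0$ and the $z^i$ belonging to inequalities with $i\notin J(\lambda)$. All these vectors lie in $K_\lambda$. Their common values therefore define one linear form $\chi$ with $\chi=\chi_\lambda$ on $Z_\lambda$ for every $\lambda\in EU$.

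Each $e_\lambda$ has zero $d$ component, so
$$(z^0)^T\sum_\lambda H_\lambda e_\lambda=\sum_\lambda\chi_\lambda(e_\lambda)=\chi\Big(\sum_\lambda e_\lambda\Big)=0 .$$
The $b$ rows of $H_\lambda$ vanish, and the $(x',y)$ part of $z^0$ is arbitrary. This proves (8). □

Let $p>m$. We say that row vectors $a_1,\dots,a_p\in\mathbb R^m$ are in *general position* if any $m$ of them are linearly independent. If there are no equality constraints and the active gradients are in general position, then A4 holds whatever the higher order terms are.

**Theorem 5.2.** *Let $a_1,\dots,a_p$ be in general position, and let some $w$ satisfy $a_iw<0$ for all $i$. Let $c$ be such that $U=\{u\ge0:c+\sum_iu_ia_i=0\}$ is non-empty, and put $T_u=\{w:a_iw=0\text{ whenever }u_i>0\}$. The following are equivalent.*

*(a) Every problem without equality constraints that satisfies A1–A5, has $\nabla_yf=c$, and has active gradients $\nabla_yg_i=a_i$ has a model.*

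*(b) The sum $\sum_{u\in EU}T_u$ is direct.*

*Proof.* Theorem 4.2(iii) shows that (b) implies (a).

If (b) fails, choose a nontrivial relation $\sum_ue_u=0$, $e_u\in T_u$, with the fewest nonzero terms. Let $u'\ne u''$ be two vertices with nonzero terms, and choose $k$ with $u'_k\ne u''_k$. Then $\sum_uu_ke_u\ne0$, since otherwise $\sum_u(u_k-u_k')e_u=0$ would be a shorter nontrivial relation. Consider
$$\min_y\ cy+\tfrac12\|y\|^2\quad\text{s.t.}\quad a_ky+\tfrac12\|y\|^2+b_k\le0,\qquad a_iy+b_i\le0\quad(i\ne k).$$
This problem satisfies A1–A5 at $b=0$, $y=0$, and
$$\sum_uH_ue_u=\sum_u(1+u_k)e_u\ne0 .$$
By Theorem 5.1, it has no model. □

Theorem 5.1 needs a parameter for every constraint. The first of our two examples uses only three parameters.

**Example 5.1.** Let $x=(\xi_1,\xi_2,\eta)$ and $y=(w_1,w_2,s)$. Abbreviate $\xi_3=-\xi_1-\xi_2$ and $w_3=-w_1-w_2$. Consider
$$\begin{aligned}\min_y\quad&s+s^2+w_1^2+w_2^2+w_3^2\\ \text{s.t.}\quad&\pm(w_1+\eta)+w_2^2+\xi_1-s\le0,\\&\pm(w_2+\eta)+\xi_2-s\le0,\\&\pm(w_3+\eta)+\xi_3-s\le0 .\end{aligned}$$

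**Theorem 5.3.** *At $\bar x=0$, $\bar y=0$, Example 5.1 satisfies A1–A5 and has*
$$n=3,\qquad m=3,\qquad|I|=6,\qquad\dim U=3,\qquad|EU|=5 .$$
*Its optimal value function has none of the properties (a)–(d) of Theorem 4.1. Hence no bound in Corollary 4.1 can be raised.*

*Proof.* The problem is convex with a strongly convex objective, and increasing $s$ strictly decreases every constraint function. The six gradients in $y$ are $(a,-1)$, where $a$ runs through $\pm(1,0)$, $\pm(0,1)$, $\pm(1,1)$. These points are the vertices of a convex hexagon, so the gradients are in general position.

The multipliers at $\bar y=0$ are the vectors $(u_i^\pm)\ge0$ with sum one for which $u_i^+-u_i^-$ is independent of $i$. They are the convex combinations of five points:

- $\lambda_i$ for $i=1,2,3$, with $u_i^+=u_i^-=\frac12$;
- $\lambda_+$, with $u_1^+=u_2^+=u_3^+=\frac13$;
- $\lambda_-$, with $u_1^-=u_2^-=u_3^-=\frac13$.

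So $\bar y=0$ is optimal and A1–A5 hold.

We use the same letters for the components of directions. The five forms $\ell_\lambda$ are $\xi_1,\xi_2,\xi_3,\eta,-\eta$, which are the vertices of a triangular bipyramid. Since $\dim U\le3$, we get $\dim U=3$ and $|EU|=5$, and $\lambda\mapsto\ell_\lambda$ is injective on $U$.

Write $C_i$ and $\psi_i$ for the objects attached to $\lambda_i$. Let $(i,j,k)$ be a cyclic permutation of $(1,2,3)$. Then $C_i=\{\xi_i\ge\max(\xi_j,\xi_k,|\eta|)\}$, and $K_{\lambda_i}$ is given by
$$s=\xi_i,\qquad w_i=-\eta,\qquad|\omega|\le\xi_i-\xi_j,\qquad|3\eta-\omega|\le\xi_i-\xi_k,$$
where $\omega=w_j+\eta$.

Put $\gamma_1=3$, $\gamma_2=\gamma_3=2$ and $\alpha_i=1+1/\gamma_i$. On $K_{\lambda_i}$, the objective of (1) is
$$s^2+w_1^2+w_2^2+w_3^2+\delta_{i1}w_2^2=\xi_i^2+(2-1/\gamma_i)\eta^2+\gamma_i(\omega-\alpha_i\eta)^2,\tag{9}$$
where $\delta_{i1}$ is the Kronecker symbol. The distances from $\alpha_i\eta$ to the two intervals that constrain $\omega$ are
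$$D_1=\big(\alpha_i|\eta|-(\xi_i-\xi_j)\big)_+,\qquad D_2=\big((3-\alpha_i)|\eta|-(\xi_i-\xi_k)\big)_+ .$$
The two arguments add up to $3|\eta|-3\xi_i\le0$, so at most one distance is positive. The distance to the intersection of the intervals is $\max(D_1,D_2)$. Hence
$$\psi_i=\xi_i^2+(2-1/\gamma_i)\eta^2+\gamma_i(D_1^2+D_2^2)\quad\text{on }C_i .$$
This function is differentiable in the interior of $C_i$, because there $D_1$ and $D_2$ vanish near every point with $\eta=0$.

Suppose that $\phi$ splits. By Lemmas 5.1 and 5.2 and continuity, there are quadratic forms $Q_1,Q_2,Q_3$ with $\psi_i=\theta+Q_i$ on $C_i$.

On the two-dimensional cone $C_i\cap C_j=\{\xi_i=\xi_j\ge|\eta|\}$, the derivative $y'$ has $w_i=w_j=-\eta$ and $w_k=2\eta$. The left side of (9) therefore gives
$$\begin{aligned}Q_1-Q_2&=\eta^2&&\text{on }C_1\cap C_2,\\Q_2-Q_3&=0&&\text{on }C_2\cap C_3,\\Q_3-Q_1&=-4\eta^2&&\text{on }C_3\cap C_1 .\end{aligned}$$
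These are polynomial identities, so they hold on the planes spanned by the three cones. All three planes contain the point $(\xi_1,\xi_2,\eta)=(0,0,1)$. Adding the identities there gives $0=-3$. Thus $\phi$ does not split, and Theorem 4.1 completes the proof. □

**Example 5.2.** With $y$ as in Example 5.1, put $N(y)=s^2+w_1^2+w_2^2+w_3^2$ and
$$f^0=s+N,\qquad g^0_{i,\pm}=\pm w_i-s+N+\delta_{i1}sw_2\qquad(i=1,2,3).$$

**Theorem 5.4.** *There is $\varepsilon>0$ with the following property. Let $f,g$ be $C^3$, and let $f-f^0$ and $g-g^0$ have norm less than $\varepsilon$ in $C^2(\mathbb R^3)$. Then at some $\bar b\in\mathbb R^6$, the problem $\min\{f(y):g(y)+b\le0\}$ satisfies A1–A5 and has no model.*

*Proof.* At $y=0$, the gradients of $f^0,g^0$ are those of Example 5.1. So $\lambda_1,\lambda_2,\lambda_3$ are multipliers, and $T_{\lambda_i}$ is the line $\{s=w_i=0\}$. For suitable generators $e_i$ of these lines, the forms $y\mapsto e_i^TH_{\lambda_i}y$ are
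$$4(w_2-w_3)+s,\qquad4(w_3-w_1),\qquad4(w_1-w_2).\tag{10}$$
They are linearly independent.

Consider the three equations
$$\det\big(\nabla f(y),\nabla g_{i,+}(y),\nabla g_{i,-}(y)\big)=0,\qquad i=1,2,3.\tag{11}$$
In the $i$th determinant we may replace $\nabla f$ by $\nabla_yL(\cdot,\lambda_i)$. For $f^0,g^0$ this vector vanishes at $0$. The derivative of the determinant there is thus a nonzero multiple of the $i$th form in (10). So $0$ is a nondegenerate solution of (11), and for small $\varepsilon$ the perturbed system has a solution $\bar y$ close to $0$.

Put $\bar b=-g(\bar y)$. Strong convexity of all seven functions, A2 and general position persist for small $\varepsilon$. By (11), there are three multipliers close to the $\lambda_i$ and with the same supports. They are vertices because the gradients on each support are independent. Hence $\bar y$ is optimal and A1–A5 hold.

The three corresponding lines $T_\lambda$ lie in the plane $\ker\nabla f(\bar y)$, so their generators are linearly dependent. The images of these generators under the respective Hessians are still independent, by (10) and continuity. So (8) fails, and there is no model. □

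## 6. Conclusion

Under A1–A5, the procedure of Khatana and Panda for $\phi''$ can be simplified in two ways. The set $S^2(d)$ can always be found without solving the quadratic program for $y'$. Within any one of the five bounds of Corollary 4.1, a single quadratic program with constant matrices gives $\phi'$ and $\phi''$ in all directions.

Example 5.1 shows that the second simplification stops exactly at those bounds, however many auxiliary variables are allowed. Example 5.2 shows that the failure cannot always be removed by perturbing the data.

Our models concern the optimal value along rays, and we make no claim about their size or about $y''$. The criterion of Theorem 5.2 is exact for gradients in general position. We do not know the corresponding criterion for arbitrary constant rank configurations.
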